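# Depth compresses the multi-index learning staircase of squared-exponential deep kernel machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep kernel machines (DKMs) arise from an infinite-width limit of deep Gaussian processes in which representations adapt to the labels. We determine how many samples this adaptation saves. We study global maximisers of the squared-exponential DKM objective with $L$ hidden layers, trained on $P=d^{\alpha}$ uniform points of the sphere in $\mathbb R^d$, where $\alpha>1$. The labels are a noisy function of a fixed number of unknown directions.

For a fixed KL weight and noise hyperparameter $P^{L/(L+1)}$, the prediction converges in probability, away from the thresholds, to a Hermite truncation of the target. Degree $k$ is learned if and only if
$$\alpha>\frac{k(L+1)}{kL+1}.$$
Fixed rotation-invariant kernels need $\alpha\ge k$, whereas all of these thresholds lie below $1+1/L$. The same curve holds in a mean-field scaling where the DKM asymptotically interpolates the noisy labels. Both results follow from one theorem, in which depth and KL weight act through a single gain. With a suitable gain, the DKM is consistent for every $\alpha>1$. The results concern global maximisers and do not provide an efficient algorithm.

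## 1 Introduction

The usual infinite-width limit of a deep Bayesian model, the NNGP, is a kernel method whose kernel ignores the labels. Yang et al. (2023) found a different limit in which the Gram matrix of every layer is learned. These matrices maximise a log-likelihood minus a chain of KL-divergences, and the resulting method is the deep kernel machine. Their motivation was that learned representations should let a deep model outperform a fixed kernel, and they supported this with experiments.

For fixed kernels, the obstacle is known exactly. With $d^\alpha$ samples on the sphere, a rotation-invariant kernel fits at most a polynomial of degree $\lfloor\alpha\rfloor$, even if the target depends on a single direction (Ghorbani et al., 2021). To our knowledge, no corresponding learning curve was known for the DKM. It is not even clear that its optimum should generalise, since it fits about $LP^2/2$ parameters to $P$ labels.

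We find this curve for multi-index targets, under explicit conditions on the hyperparameters. It comes from a competition. The hidden layers can amplify the few relevant input directions, or they can amplify features that identify individual training points. We compute the price of each strategy and show that the DKM learns precisely those Hermite components that are cheaper to represent than to memorise.

## 2 Contributions

All statements concern squared-exponential kernels, spherical inputs, fixed multi-index targets, global maximisers, and the hyperparameter ranges of Theorem 1.

- We identify the limiting predictor. This gives matching upper and lower bounds on the sample exponent of every nonlinear Hermite degree (Sec. 4.1).
- We show that, at fixed KL weight, each added layer strictly lowers every one of these exponents. Weakening the KL terms has the same effect, and gives consistency from $d^{1+\epsilon}$ samples (Sec. 4.2).
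- In a range containing all the fixed-weight thresholds, we prove a generalisation inequality with a sharp leading constant. It shows that fitting the noise leaves the learning curve unchanged (Sec. 4.4).
- We show that, throughout the staircase, the learned kernels stay within $o(P)$ of the NNGP kernels in trace norm. A vanishing relative change in the kernels therefore gives a polynomial saving in samples (Sec. 4.4).

## 3 Related work

Four lines of work are close to ours.

The first develops DKMs and related limits. Milsom et al. (2024) and Anson et al. (2024) extend DKMs to images and graphs. Lauditi et al. (2025) and Papagiannouli et al. (2026) derive adaptive kernels for Bayesian neural networks on a fixed dataset. Closest in spirit are Rubin et al. (2025), who predict sample exponents by comparing the costs of candidate feature-learning patterns. One of their heuristic rules is that amplifying a feature also amplifies its powers in the next layer. Our construction uses this mechanism, and our converse bounds cover all Gram matrices of bounded cost.

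The second gives high-dimensional learning curves for fixed kernels (Ghorbani et al., 2021; Mei et al., 2022). Formally setting $L=0$ in our thresholds recovers their integer staircase.

The third studies other adaptive estimators for multi-index models. Bach (2017) proves adaptivity for convex neural networks. Huang et al. (2025) obtain risk bounds linear in the input dimension for kernel regression with a learned low-rank map. Escaping the $d^k$ barrier is therefore not new in itself. These are upper bounds for different estimators, and they do not identify the learned function. Zhu et al. (2026) prove subspace recovery for one step of a recursive feature machine, and leave the staircase of the next fit as a conjecture.

The fourth supplies ideas for our proofs. Products of layer norms control the capacity of neural networks (Neyshabur et al., 2015; Golowich et al., 2018). Those bounds do not apply directly here, because DKM layers have infinite Frobenius norm. The splitting of an interpolator into simple and spiky parts is surveyed by Bartlett et al. (2021). Koehler et al. (2021) deduce benign overfitting in Gaussian linear regression from uniform convergence with a sharp constant. We carry out that strategy for a nonlinear, nonconvex model.

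## 4 Results

Fix integers $L,r\ge1$, a noise level $\varsigma\ge0$, and a measurable function $g:\mathbb R^r\to\mathbb R$ of polynomial growth. The inputs $x_1,\dots,x_P$ are independent and uniform on $\{x\in\mathbb R^d:|x|^2=d\}$, and
$$y_i=g(s_i)+\xi_i,\qquad s_i=U^Tx_i,\qquad \xi_i\sim\mathcal N(0,\varsigma^2).$$
The noise is independent, and $U\in\mathbb R^{d\times r}$ has unknown orthonormal columns. Let $g_{\le k}$ be the projection of $g$ onto polynomials of degree at most $k$ in $L^2(\mathcal N(0,I_r))$, and let $g_{\le\infty}=g$. Using the norm of this space, put $\rho(p)^2=\varsigma^2+\|g-p\|^2$.

Let $G_0=XX^T/d$ and $K_\ell=K(G_\ell)$, where $K(G)_{ij}=\exp(-\frac12(G_{ii}-2G_{ij}+G_{jj}))$. The DKM maximises
$$\mathcal L=\log\mathcal N(y;0,wK_L+\sigma^2I)-\nu\sum_{\ell=1}^L \mathrm{D_{KL}}\big(\mathcal N(0,G_\ell)\,\|\,\mathcal N(0,K_{\ell-1})\big)\tag{1}$$
over positive definite $G_1,\dots,G_L$. This is the objective of Yang et al. (2023), with the scale $w$ of the output kernel made explicit. The hyperparameters $\nu,w,\sigma^2>0$ are deterministic and may depend on $d$. A maximiser exists, because the likelihood is bounded above and a bound on the KL terms confines $G_1,G_2,\dots$ successively to compact sets.

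We extend the Gram matrices to test points as in their prediction algorithm:
$$G_\ell(x,x')=K_{\ell-1}(x,x')+K_{\ell-1}(x,X)K_{\ell-1}^{-1}(G_\ell-K_{\ell-1})K_{\ell-1}^{-1}K_{\ell-1}(X,x').\tag{2}$$
With $\lambda=\sigma^2/w$, the predictor is $\hat f(x)=K_L(x,X)(K_L+\lambda I)^{-1}y$.

### 4.1 The learning curve is a staircase set by a single gain

Define the *gain* $\Gamma$ and the *normalised ridge* $b$ by
$$T=\Big(\frac P{\nu w}\Big)^{1/(L+1)},\qquad \Gamma=T^L,\qquad H=\frac P\Gamma=\nu wT,\qquad b=\frac\lambda\Gamma .$$
Write $\|f\|_P^2=P^{-1}\sum_if(x_i)^2$.

**Theorem 1.** *Let $d\to\infty$ with $P=d^{\alpha+o(1)}$ and $\Gamma=d^{\gamma+o(1)}$, where $\alpha>1$ and $0<\gamma<\alpha$. Suppose $b\le d^{o(1)}$.*

- *If $\gamma<1$, assume that $w=O(\min(1,b))$ and that $\frac{\alpha-1}{1-\gamma}$ is not an integer. Put $k=\lceil\frac{\alpha-1}{1-\gamma}\rceil$.*
- *If $\gamma\ge1$, assume that $w=o(\min(1,b))$. Put $k=\infty$.*

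*Let $\rho=\rho(g_{\le k})$, and assume at least one of*
$$\text{(i) } b\to\infty;\qquad\text{(ii) }\gamma<1\text{ and }\nu w\le d^{o(1)};\qquad\text{(iii) }\rho=0.$$
*Then, for any measurable choice of global maximiser and an independent test input $x$,*
$$\hat f(x)-g_{\le k}(U^Tx)\to0\quad\text{in probability}.$$
*Moreover, $\|y-\hat f\|_P^2=O(b)$ with probability tending to one.*

Thus, for $\gamma<1$, degree $j$ is learned when $P\gg d\,(d/\Gamma)^{j-1}$. If predictions are clipped to $[-B,B]$, the test mean squared error tends to $\rho^2$ as $d\to\infty$ and then $B\to\infty$. The conditions on $w$ ensure that the log-determinant in the likelihood, which does not involve the labels, does not dominate the objective.

### 4.2 Every layer lowers every nonlinear threshold

Let $\alpha_k=k(L+1)/(kL+1)$.

**Corollary 2.** *Let $P=d^{\alpha+o(1)}$ with $\alpha_k<\alpha<\alpha_{k+1}$ and $k\ge1$. Take either*

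- *(a) $\nu$ fixed, $w=1$ and $\sigma^2=P^{L/(L+1)}$; or*
- *(b) the mean-field scaling $\nu=P$ and $w=\sigma^2=1/P$.*

*Then $\hat f(x)-g_{\le k}(U^Tx)\to0$ in probability. In case (b), the training error also tends to zero.*

*Proof.* In both cases $\nu w$ is constant and $\gamma=\alpha L/(L+1)<1$, so (ii) holds. In (a), $b$ is constant. In (b), $w\le b=1/\Gamma$. Finally, $\alpha-1>(j-1)(1-\gamma)$ is equivalent to $\alpha>\alpha_j$. ∎

| Threshold $\alpha_k$ | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|
| fixed kernel | 2 | 3 | 4 | $\infty$ |
| $L=1$ | 4/3 | 3/2 | 8/5 | 2 |
| $L=2$ | 6/5 | 9/7 | 4/3 | 3/2 |
| $L=3$ | 8/7 | 6/5 | 16/13 | 4/3 |

Lowering $\nu$ also raises the gain, so for these targets a weak KL penalty can replace depth.

**Corollary 3.** *Let $P=d^{\alpha+o(1)}$ with any $\alpha>1$. Take $w=1/\log d$, $\sigma^2=d$, and $\nu$ such that $\Gamma=d$. Then $\hat f(x)-g(U^Tx)\to0$ in probability.*

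Here $\gamma=1$ and $b=\log d$, so (i) applies. These hyperparameters use no knowledge of $g$, $r$, $U$ or $\varsigma$.

### 4.3 The objective can be written in terms of features

For a real Hilbert space $\mathcal H$, let $\mathcal F(\mathcal H)=\bigoplus_{n\ge0}\mathcal H^{\otimes n}$. Let $\Omega$ be the unit vector of order zero, and identify $\mathcal H$ with the component of order one. Put
$$\operatorname{Exp}(u)=\bigoplus_{n\geq 0}\frac{u^{\otimes n}}{\sqrt{n!}},\qquad\Phi(u)=e^{-|u|^2/2}\operatorname{Exp}(u).$$
Then $\langle\Phi(u),\Phi(u')\rangle=e^{-|u-u'|^2/2}$. Hence $\Phi$ has unit norm and is 1-Lipschitz. Differentiating this identity bounds its derivative of each order by a constant independent of $u$ and $\mathcal H$.

Let $a_0=1/e$ and $a_\ell=e^{a_{\ell-1}-1}$. A *machine* $\theta=(M_1,\dots,M_L,h)$ consists of a vector $h$ and positive definite operators $M_\ell$ with $M_\ell-I$ of finite rank. It computes
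$$\phi_0=\Phi(x/\sqrt d),\qquad\psi_\ell=\phi_\ell-\sqrt{a_\ell}\,\Omega,\qquad\phi_\ell=\Phi(M_\ell^{1/2}\psi_{\ell-1}),\qquad f_\theta=\langle h,\phi_L\rangle .$$
Put $N_\ell=M_\ell^{1/2}-I$ and $D_\ell=\operatorname{Tr}(M_\ell-I-\log M_\ell)$. Summing over the eigenvalues $n$ of $N_\ell$,
$$D_\ell=\sum_n\big[n^2+2(n-\log(1+n))\big]\ge\|N_\ell\|_F^2.\tag{3}$$

Every tuple of Gram matrices gives a machine. Let $V_\ell$ have columns $\phi_\ell(x_i)$, and set
$$M_\ell=I+V_{\ell-1}K_{\ell-1}^{-1}(G_\ell-K_{\ell-1})K_{\ell-1}^{-1}V_{\ell-1}^*,\qquad h=V_L(K_L+\lambda I)^{-1}y.$$
By induction, $\langle\phi_{\ell-1}(x),M_\ell\phi_{\ell-1}(x')\rangle$ equals (2). Centring does not change distances, so $\phi_\ell$ has kernel $K_\ell$, and $f_\theta$ is the DKM predictor. On the range of $V_{\ell-1}$, the operator $M_\ell$ is unitarily equivalent to $K_{\ell-1}^{-1/2}G_\ell K_{\ell-1}^{-1/2}$. Hence $D_\ell$ is twice the KL-divergence in (1).

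Up to an additive constant, $-2w\mathcal L/H$ therefore equals $J+\Delta$, where
$$J=\frac{\|y-f_\theta\|_P^2}{b}+\mathcal C(\theta),\qquad\mathcal C(\theta)=\frac{|h|^2}H+\sum_{\ell=1}^L\frac{D_\ell}T,\qquad\Delta=\frac wH\log\det\Big(I+\frac{K_L}\lambda\Big).$$
Since $\operatorname{Tr}K_L=P$, we have $0\le\Delta\le w/b$. The variational form of ridge regression gives, for every $f\in\mathbb R^P$,
$$J\le\frac{\|y-f\|_P^2}b+\frac{f^TK_L^{-1}f}H+\sum_{\ell}\frac{D_\ell}T.\tag{4}$$
Let $\Theta_R$ be the set of all machines with cost $\mathcal C(\theta)\le R$. This set does not depend on the data.

### 4.4 Learning competes with memorisation

At bounded cost, each hidden layer can multiply the variance of a feature by about $T$, and the readout can multiply it by $H$. A feature that stores $P$ unrelated labels starts with variance about $1/P$. Since $H\Gamma=P$, memorisation has cost of order one. A linear feature starts with variance $1/d$ and reaches the last nonlinearity with variance $\Gamma/d$. Its $j$th power is therefore cheap when $H(\Gamma/d)^j\gg1$, which is the threshold in Theorem 1.

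The next five propositions make this precise, under the hypotheses of that theorem. They are proved in Appendices B–F. Throughout, $R$ and $B$ are fixed, constants in $\lesssim$ do not depend on $d$ or $\theta$, and "whp" means with probability tending to one. Put
$$c_0=1-2/e,\qquad c=c_0\,a_1\cdots a_L,\qquad\mathcal R_B(f)=\mathbb E\min\big((y-f(x))^2,B^2\big),$$
where the expectation is over a fresh example. For a family of Hilbert-valued functions and independent uniform signs $\varepsilon_i$, put $\operatorname{Rad}=P^{-1}\mathbb E_\varepsilon\sup_u|\sum_i\varepsilon_iu(x_i)|$.

**Proposition 4 (low degrees are cheap).** *Fix a polynomial $p$ of degree at most $k$, and fix $\tau\in[0,1]$ and $t>0$. Whp, each of the following bounds is achieved by some Gram matrices:*
$$\text{(a) }J\le\frac{\rho(p)^2+o(1)}b,\qquad\text{(b) }J\le(1-\tau)^2\,\frac{\rho(p)^2+o(1)}b+Lt+\frac{\tau^2\rho(p)^2}{c'\,t^L}+o(1).$$
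*Here $c'>0$ depends only on $\alpha$ and $L$, and $c'=c$ if $\alpha<2$.*

**Proposition 5 (capacity).** *For every sample and $0\le\ell\le L$, we have $\operatorname{Rad}\{\phi_\ell:\theta\in\Theta_R\}\lesssim\sqrt{T^\ell/P}$.*

**Proposition 6 (the kernels move little).** *Let $\gamma<1$, and let $K_\ell^\circ$ be the NNGP kernel matrices, obtained by setting every $M_\ell=I$. Whp, $\|K_\ell-K_\ell^\circ\|_{\rm tr}\lesssim P\sqrt{\Gamma/d}$ for all $\theta\in\Theta_R$.*

**Proposition 7 (the exact price of memorisation).** *Assume (ii). Whp, uniformly over $\theta\in\Theta_R$,*
$$\sqrt{\mathcal R_B(f_\theta)}\le\|y-f_\theta\|_P+\sqrt c\,\Big(\frac{\mathcal C(\theta)}{L+1}\Big)^{(L+1)/2}+o(1).$$

It is essential that the same constant $c$ appears in Propositions 4 and 7.

**Proposition 8 (high degrees are out of reach).** *Suppose deterministic machines $\theta_d\in\Theta_R$ satisfy $\limsup_d\mathcal R_B(f_{\theta_d})\le\rho^2$ for every $B$. Then $f_{\theta_d}(x)-g_{\le k}(U^Tx)\to0$ in probability.*

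### 4.5 The maximiser learns exactly the cheap degrees

*Proof of Theorem 1.* Let $\hat\theta$ be the maximiser and put $\eta=\min(1,1/b)$, so that $\Delta=O(\eta)$. Proposition 4(b) with $p=0$ and $\tau=t=1$ gives $J(\hat\theta)\le R$ whp, for a fixed $R$. This proves the bound on the training error and shows that $\hat\theta\in\Theta_R$.

If $\gamma\ge1$, then $\Delta=o(\eta)$ by assumption. If $\gamma<1$, note that $K\mapsto\log\det(I+K/\lambda)$ is $1/\lambda$-Lipschitz in trace norm on positive semidefinite matrices. By Proposition 6, $\Delta$ then varies by $O((w/b)\sqrt{\Gamma/d})=o(\eta)$ over machines of bounded cost. In both cases, any competing Gram matrices $\theta'$ of bounded cost satisfy
$$J(\hat\theta)\le J(\theta')+o(\eta).\tag{5}$$

It suffices to prove that, for every $B$,
$$\mathcal R_B(\hat f)\le\rho^2+o(1)\quad\text{whp}.\tag{6}$$
Indeed, every subsequence then has a further subsequence along which (6) holds almost surely for all integers $B$, with $\hat\theta\in\Theta_R$ eventually. Proposition 8 applies along it. We may likewise assume $b\to b_\infty\in[0,\infty]$.

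*Case $b_\infty=\infty$ or $\rho=0$.* The infimum of $\rho(p)$ over polynomials of degree at most $k$ is $\rho$. If $b_\infty=\infty$, use (5) with Proposition 4(a). Otherwise use Proposition 4(b) with $\tau=1$, taking first $t$ small and then $\rho(p)$ small. Either way,
$$\|y-\hat f\|_P^2\le\rho^2+o(1),\qquad\mathcal C(\hat\theta)=o(1).$$
By Proposition 5, the outputs of machines in $\Theta_R$ with $|h|^2\le\epsilon H$ have $\operatorname{Rad}\lesssim\sqrt\epsilon$. The uniform bound (R2) of Appendix A now gives (6).

*Remaining case.* Here $b_\infty<\infty$ and (ii) holds, so $k$ is finite and $\alpha\le\gamma(L+1)/L<2$. For $u\ge0$ define
$$\Psi(u)=\min_{0\le\tau\le1}\Big[\frac{(1-\tau)^2u^2}{b_\infty}+(L+1)\Big(\frac{\tau^2u^2}c\Big)^{1/(L+1)}\Big].$$
If $b_\infty=0$, take $\tau=1$ and omit the first term. The function $\Psi$ is continuous and strictly increasing. Optimising Proposition 4(b) over $t$ and $\tau$, with $p=g_{\le k}$, gives $J(\hat\theta)\le\Psi(\rho)+o(1)$.

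Put $u=\|y-\hat f\|_P$ and $m=\sqrt c\,(\mathcal C(\hat\theta)/(L+1))^{(L+1)/2}$. Then
$$J(\hat\theta)=u^2/b+(L+1)(m^2/c)^{1/(L+1)}\ge\Psi(u+m)-o(1).$$
For $b_\infty>0$ this follows by taking $\tau=m/(u+m)$. For $b_\infty=0$ it follows because $u\to0$. Hence $u+m\le\rho+o(1)$, and Proposition 7 gives (6). ∎

## 5 Conclusion

In the setting of Theorem 1, the benefit of representation learning is described by one gain $\Gamma$. For $\Gamma\ll d$, it lowers the sample size for degree $k$ from $d^k$ to $d(d/\Gamma)^{k-1}$. At fixed KL weight, this compresses the whole kernel staircase into the window between $d$ and $d^{1+1/L}$.

Several cases remain open. We do not cover learned hyperparameters, the threshold exponents themselves, or the regime where $\nu$, $w$ and $\sigma^2$ are all of order one. Benign fitting of noise is proved only under condition (ii). Nor do we show that gradient descent reaches a global maximiser.

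## A Standard tools

### A.1 Random points on the sphere

Write $x=Us+\sqrt{1-|s|^2/d}\;x_\perp$, where $x_\perp$ is independent of $s$, is orthogonal to the columns of $U$, and has norm $\sqrt d$. The density of $s$ is proportional to $(1-|s|^2/d)_+^{(d-r-2)/2}$. It converges pointwise to the standard Gaussian density and is bounded by a constant multiple of it.

Consequently, whp, all $|s_i|$ and $|y_i|$ are bounded by a power of $\log d$, and $\|y-p(s)\|_P=\rho(p)+o(1)$ for each fixed polynomial $p$. Likewise $t_{ij}=\langle x_i,x_j\rangle/d$ satisfies $\max_{i\ne j}|t_{ij}|\lesssim\sqrt{(\log d)/d}$ whp.

We use two published matrix bounds.

**(S1)** If $P/d\to\infty$, then $\|P^{-1}\sum_ix_ix_i^T\|\le2$ whp (Vershynin, 2012, Theorem 5.39).

**(S2)** Let $Q(t)=(dt^2-1)/(d-1)$. If $P\le d^{2-\epsilon}$ for a fixed $\epsilon>0$, then $\|(Q(t_{ij}))_{ij}-I\|\to0$ in probability (Ghorbani et al., 2021, Proposition 3 of the arXiv version).

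The kernel $Q$ is the normalised projection onto spherical harmonics of degree two. It is positive semidefinite, and its integral operator has norm $O(d^{-2})$.

**Lemma 9.** *Let $1<\alpha<2$. Let a feature map $u$ have kernel $\sum_{n\ge1}\beta_nt^n$, where $t=\langle x,x'\rangle/d$ and the $\beta_n\ge0$ are fixed and summable. Put $\beta=\sum_{n\ge2}\beta_n$. Whp, its Gram matrix is at least $(\beta-o(1))I$, and every function $\langle h,u\rangle$ splits as $l+m$, with $l$ affine and*
$$\sup|l|\lesssim|h|,\qquad\|m\|_P^2\le(\beta+o(1))|h|^2/P,\qquad\mathbb E\,m(x)^2\lesssim|h|^2/d^2 .$$

*Proof.* The kernel is the sum of $\beta_2/d+\beta_1t$ and the positive semidefinite kernel
$$(1-1/d)\,Q(t)\sum_{n\ge2}\beta_nt^{n-2}+\frac td\sum_{n\ge3}\beta_nt^{n-3}.$$
Thus $\langle h,u\rangle=l+m$, where each part has norm at most $|h|$ in the corresponding reproducing kernel Hilbert space.

Entrywise multiplication by a positive semidefinite kernel with unit diagonal does not increase operator norms. By (S1) and (S2), the displayed kernel therefore has Gram matrix $\beta I+o(1)$ in operator norm. The integral operator of $t$ has norm $1/d$, so that of the displayed kernel has norm $O(d^{-2})$. These two bounds give the claims about $m$ and the Gram matrix. ∎

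### A.2 Rademacher complexity

We treat complex functions through their real and imaginary parts.

**(R1)** Composing a scalar family with a $\Lambda$-Lipschitz function $q$ gives complexity at most $2\Lambda\operatorname{Rad}+|q(0)|/\sqrt P$ (Ledoux and Talagrand, 1991, Theorem 4.12). Hence the product of a scalar family and a vector family, both bounded by one, has complexity at most a constant times the sum of theirs. To see this, pair with a unit vector and use $4uv=(u+v)^2-(u-v)^2$.

**(R2)** Let $\hat{\mathcal R}_B$ be the empirical version of $\mathcal R_B$. Suppose a fixed family has $\operatorname{Rad}\le\varrho$ for every sample, and let $l$ be a fixed function. With probability at least $1-e^{-2P\epsilon^2/B^4}$, every $f$ in the family satisfies
$$\mathcal R_B(l+f)\le\hat{\mathcal R}_B(l+f)+O(\varrho+P^{-1/2})+\epsilon .$$
The constant depends only on $B$. This follows from symmetrisation, contraction and bounded differences (Bartlett and Mendelson, 2002).

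**(R3)** Suppose $\operatorname{Rad}\{u_{\theta,\zeta}:\theta\in\Theta_R,\ |\zeta|\le j\sqrt S\}\le j\varrho$ for all integers $j\ge1$. Let $\zeta$ be centred Gaussian, with covariance depending on $\theta$ and $\mathbb E|\zeta|^2\le S$. Then
$$P^{-1}\,\mathbb E_\varepsilon\sup_\theta\Big(\mathbb E_\zeta\Big|\sum_i\varepsilon_iu_{\theta,\zeta}(x_i)\Big|^2\Big)^{1/2}\lesssim\varrho .$$
Indeed, $\mathbb E|\zeta|^6\le15S^3$, so the shell $(j-1)\sqrt S\le|\zeta|<j\sqrt S$ has probability $O(j^{-6})$. Bounding the integrand on each shell by its supremum gives a total of order $\sum_jj^{-3}\cdot j\varrho$.

## B Constructing Gram matrices that learn and memorise

We prove Proposition 4. First, $K_0\succeq(c_0'-o(1))I$ whp, for some $c_0'>0$. If $\alpha<2$, Lemma 9 applied to the kernel $(e^t-1)/e$ gives $c_0'=c_0$. In general, $K_0\succeq(t_{ij}^n)_{ij}/(e\,n!)$, and Gershgorin's theorem applies for any fixed $n>2\alpha$. Put $c'=c_0'a_1\cdots a_L$.

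Let $j=\max(1,\deg p)$, and define $A$ by $A^{2L}=d^{\min(\gamma,1)-\epsilon}$. For small $\epsilon>0$ we have $A\ge1$, and the quantities
$$A^2/T,\qquad A^{2L}/d,\qquad(d/A^{2L})^j/H\tag{7}$$
are all $d^{-\Omega(1)}$. For the third, use $j(1-\gamma)<\alpha-\gamma$ if $\gamma<1$, which holds because $j\le k$. If $\gamma\geq1$, use $\gamma<\alpha$.

Given numbers $m_i$, to be chosen below, define vectors $z_i^\ell\in\mathbb R^{r+1}$ and scalars $q_i^\ell$ by
$$z_i^1=\Big(\frac{As_i}{\sqrt d},\ m_i\sqrt{\frac T{a_1\cdots a_L\,t^LP}}\Big),\qquad z_i^{\ell+1}=q_i^\ell\operatorname{diag}(AI_r,\sqrt{tT})\,z_i^\ell,$$
$$q_i^0=\sqrt{a_0},\qquad q_i^\ell=\exp\Big(\sqrt{a_{\ell-1}}\,q_i^{\ell-1}-\frac{1+a_{\ell-1}}2-\frac{|z_i^\ell|^2}2\Big).$$
Let $Z_\ell$ have rows $z_i^\ell$, and set $G_\ell=K_{\ell-1}+Z_\ell Z_\ell^T$.

**A lower bound on the kernels.** We claim that
$$K_\ell\succeq\big(q_i^\ell q_{i'}^\ell\,e^{\langle z_i^\ell,z_{i'}^\ell\rangle}\big)_{ii'}\succeq q^\ell(q^\ell)^T.\tag{8}$$
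We have $K_0\succeq q^0(q^0)^T$. Suppose $K_{\ell-1}\succeq qq^T$, where $q=q^{\ell-1}$, and write $a=a_{\ell-1}$. Expanding $(q_i-\sqrt a)(q_{i'}-\sqrt a)$ shows that
$$(K_{\ell-1})_{ii'}=\sqrt a\,(q_i+q_{i'})-a+S_{ii'}\quad\text{with }S\succeq0.$$
Hence $(K_\ell)_{ii'}=q_i^\ell q_{i'}^\ell\,e^{\langle z_i^\ell,z_{i'}^\ell\rangle}e^{S_{ii'}}$. The Schur product theorem gives (8).

In particular $q_i^\ell\le1$. Moreover, for a polynomial $\pi(z)=\sum_\iota\pi_\iota z^\iota$ in multi-index notation, (8) gives
$$f_i=q_i^\ell\,\pi(z_i^\ell)\ \text{ for all }i\quad\Longrightarrow\quad f^TK_\ell^{-1}f\le\sum_\iota\iota!\,\pi_\iota^2 .\tag{9}$$

**The cost.** Since $G_\ell\succeq K_{\ell-1}$, we have $D_\ell\le\operatorname{Tr}(Z_\ell^TK_{\ell-1}^{-1}Z_\ell)$. For $\ell\ge2$, (9) gives $D_\ell\le rA^2+tT$. For $\ell=1$, use $K_0\succeq XX^T/(ed)$ for the first $r$ columns and $K_0\succeq(c_0'-o(1))I$ for the last. This gives
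$$D_1\le erA^2+(1+o(1))\,\frac{T\|m\|_P^2}{c't^L}.$$
Write $z=(z',z'')\in\mathbb R^r\times\mathbb R$, and take the output $f_i=q_i^L\pi(z_i^L)$ with
$$\pi(z)=a_L^{-1/2}\,p\Big(\frac{\sqrt d\,z'}{A^L\sqrt{a_1\cdots a_{L-1}}}\Big)+\sqrt{tH}\,z''.$$
By (7) and (9), $f^TK_L^{-1}f/H\le t+d^{-\Omega(1)}$.

**The fit.** Suppose all $|s_i|$ and $|m_i|$ are bounded by a fixed power of $\log d$. Then
$$|z_i^\ell|\lesssim A^L|s_i|/\sqrt d+|m_i|/\sqrt H=d^{-\Omega(1)}.$$
By induction, $|q_i^\ell-\sqrt{a_\ell}|\le d^{-\Omega(1)}$. Since $HT^L=P$, it follows that $|f_i-p(s_i)-m_i|\le d^{-\Omega(1)}$ uniformly.

Each $f_i$ is continuous in $m_i$ and does not depend on the other $m_{i'}$. By the intermediate value theorem, we can choose $m_i$ within $d^{-\Omega(1)}$ of $\tau(y_i-p(s_i))$ so that, exactly,
$$f_i=p(s_i)+\tau\,(y_i-p(s_i)).$$
Substituting into (4) proves (b).

For (a), delete the last coordinate throughout. The cost terms in (4) are then $d^{-\Omega(1)}=o(1/b)$, and $|f_i-p(s_i)|\le d^{-\Omega(1)}$. ∎

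## C The capacity of machines of bounded cost

We prove Proposition 5 in the stronger form
$$\operatorname{Rad}\{\phi_\ell^{\otimes n}:\theta\in\Theta_R\}\le C_\ell^{\,n+1}\sqrt{T^\ell/P}\qquad(n\ge0).$$
For $\ell=0$ or $n=0$, the family consists of one function of unit norm, and the bound is immediate.

For the induction step, write $\phi=\phi_{\ell-1}$ and $\varrho=\sqrt{T^{\ell-1}/P}$. Split $M_\ell=\bar M+W$ spectrally, with $\bar M=\min(M_\ell,2)$ and $W=(M_\ell-2)_+$. For $m>0$,
$$(m-2)_++(\min(m,2)-1)^2\lesssim(\sqrt m-1)^2.$$
So (3) gives $\operatorname{Tr}W+\|\bar M-I\|_F^2\lesssim T$.

The kernel of $\phi_\ell^{\otimes n}$ is a product of two squared-exponential kernels in $\phi$, with metrics $nW$ and $n\bar M$. Represent the first by a Gaussian vector $\zeta\sim\mathcal N(0,nW)$, and expand the second in tensor powers. Using $\|\bar M\|\le2$,
$$\Big|\sum_i\varepsilon_i\phi_\ell(x_i)^{\otimes n}\Big|^2\le\sum_{m\ge0}\frac{(2n)^m}{m!}\,\mathbb E_\zeta\Big|\sum_i\varepsilon_i\,e^{\mathrm i\langle\zeta,\phi(x_i)\rangle}q(x_i)\,\phi(x_i)^{\otimes m}\Big|^2,$$
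where $q=\exp(-\frac n2\langle\phi,\bar M\phi\rangle)$.

All three factors in the last sum are bounded by one. Since $\langle\phi,\bar M\phi\rangle=1+\langle\bar M-I,\phi^{\otimes2}\rangle\ge0$, the induction hypothesis and (R1) give $\operatorname{Rad}\{q\}\lesssim n\sqrt T\varrho$. For $|\zeta|\lesssim j\sqrt{nT}$, the exponentials have complexity $O(j\sqrt{nT}\varrho)$. The tensor powers have complexity at most $C_{\ell-1}^{m+1}\varrho$. By (R1) and (R3),
$$\operatorname{Rad}\{\phi_\ell^{\otimes n}\}\lesssim\sum_{m\ge0}\frac{(2n)^{m/2}}{\sqrt{m!}}\big(n\sqrt T+C_{\ell-1}^{m+1}\big)\varrho,$$
with a constant independent of $n$. Cauchy–Schwarz gives $\sum_mu^m/\sqrt{m!}\le\sqrt2\,e^{u^2}$. Since $T\geq1$, the right side is at most $C_\ell^{n+1}\sqrt T\varrho$ for a suitable $C_\ell$. ∎

## D Comparison with the NNGP

We prove Proposition 6. Work on the event (S1), and let $\mu$ be either the uniform or the empirical measure. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1(\mu)$ and $L^2(\mu)$ norms. For a Hilbert-valued function $u$, put $\kappa(u)=\sup_{|h|=1}\|\langle h,u\rangle\|_2^2$. Then $\kappa(x/\sqrt d)\le2/d$, and
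$$\|Nu\|_2^2\le\|N\|_F^2\,\kappa(u),\qquad\kappa(u\otimes u')\le\kappa(u)\sup|u'|^2,\qquad\kappa\Big(\bigoplus_nu_n\Big)\le\sum_n\kappa(u_n).\tag{10}$$
The first bound follows by summing over the rows of $N$. The second follows from the first by viewing $h$ as a Hilbert–Schmidt operator. The third is Cauchy–Schwarz.

Let $\psi_\ell^\circ$ be the centred features when every $M_\ell=I$, and put $\psi_{-1}^\circ=x/\sqrt d$. By induction,
$$|\psi_\ell^\circ|^2=1-a_\ell,\qquad\psi_\ell^\circ=\sqrt{a_\ell}\,\bigoplus_{n\ge1}\frac{(\psi_{\ell-1}^\circ)^{\otimes n}}{\sqrt{n!}}.$$
So (10) gives $\kappa(\psi_\ell^\circ)\lesssim1/d$.

For $\theta\in\Theta_R$, put $z_\ell=N_\ell\psi_{\ell-1}$ and $v_\ell=\psi_\ell-\psi_\ell^\circ$. Then $v_0=0$ and $\phi_\ell=\Phi(\psi_{\ell-1}+z_\ell)$. Hence
$$|v_\ell|\le|v_{\ell-1}|+|z_\ell|,\qquad|z_\ell|\le|N_\ell\psi_{\ell-1}^\circ|+\|N_\ell\|\,|v_{\ell-1}|.$$
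Since $\|N_\ell\|_F^2\le RT$, induction gives
$$\|z_\ell\|_2^2+\|v_\ell\|_2^2\lesssim T^\ell/d.\tag{11}$$
For the empirical measure, this yields
$$\|K_\ell-K_\ell^\circ\|_{\rm tr}\le2\sqrt P\,\|V_\ell-V_\ell^\circ\|_F\lesssim P\sqrt{\Gamma/d}.\qquad∎$$

## E The exact price of memorisation

We prove Proposition 7, keeping the notation of Appendix D. The plan is to split each machine into an affine part, a nonlinear part of vanishing complexity, and a memorising part. Estimates involving $\mu$ hold for both measures, uniformly over $\Theta_R$.

Condition (ii) gives $P\le T^{L+1}d^{o(1)}$ and $\gamma<1$. Hence $\alpha<2$ and
$$\frac\Gamma d+\frac P{Td}+\frac{\sqrt{PT^{L-1}}}d\le d^{-\Omega(1)}.\tag{12}$$

For a vector $h$, write $h^\Omega$ and $h'$ for its components of orders zero and one. Define $h_L=h$ and $h_{\ell-1}=\sqrt{a_\ell}\,N_\ell h_\ell'$. By (3),
$$|h_\ell|^2\le|h|^2\prod_{j>\ell}a_jD_j\lesssim P/T^\ell.\tag{13}$$
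Put $\delta_\ell=\langle\psi_{\ell-1}^\circ,z_\ell\rangle$, so that $|\delta_\ell|\le|z_\ell|$.

### E.1 Removing the NNGP features

Fix $1\le\ell\le L$, and abbreviate $z=z_\ell$ and $\psi^\circ=\psi_{\ell-1}^\circ$. We have $|\phi_\ell-\Phi(\psi^\circ+z)|\le|v_{\ell-1}|$ and
$$\Phi(\psi^\circ+z)-\sqrt{a_\ell}\,e^{-\delta_\ell}\Phi(z)=e^{-|\psi^\circ+z|^2/2}\big(\operatorname{Exp}(\psi^\circ+z)-\operatorname{Exp}(z)\big).$$
The difference $(\psi^\circ+z)^{\otimes n}-z^{\otimes n}$ telescopes into $n$ tensors, each containing a factor $\psi^\circ$. On $\{|z|\le1\}$, the other factors have norm at most two. By (10), the right side restricted to this set has
$$\kappa\le\sum_{n\ge1}\frac{n^24^{n-1}}{n!}\,\kappa(\psi^\circ)\lesssim\frac1d .$$
Together with (11)–(13), this gives
$$\Big\|\mathbf 1_{|z|\le1}\big\langle h_\ell,\ \phi_\ell-\sqrt{a_\ell}\,e^{-\delta_\ell}\Phi(z)\big\rangle\Big\|_2^2\lesssim\frac P{T^\ell}\cdot\frac{T^{\ell-1}}d=o(1).\tag{14}$$

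### E.2 Linearising all layers but the last

Let $1\le\ell<L$. For $|z|\le1$ we have $e^{-\delta_\ell}\Phi(z)=\Omega-\delta_\ell\Omega+z+O(|z|^2)$. For $|z|>1$, both $\psi_\ell$ and $z-\delta_\ell\Omega$ are $O(|z|^2)$. Also $|h_\ell|\,\|z\|_2^2\lesssim\sqrt{PT^\ell}/d=o(1)$. So (14) gives
$$\langle h_\ell,\psi_\ell\rangle=\langle h_{\ell-1},\psi_{\ell-1}\rangle-\sqrt{a_\ell}\,h_\ell^\Omega\,\delta_\ell+o(1)\quad\text{in }L^1(\mu).\tag{15}$$

For $\ell\ge2$, the $\delta_\ell$ term is negligible. Indeed $\delta_\ell=\langle N_\ell\psi^\circ,\psi^\circ+v_{\ell-1}\rangle$, so
$$|h_\ell|\,\|\delta_\ell\|_1\lesssim\sqrt{\frac P{T^\ell}}\,\Big(\sqrt{\frac Td}+\frac{T^{\ell/2}}d\Big)=o(1).$$

For $\ell=1$, split $N_1=N^++N^-$, where $N^+$ contains the eigenvalues above $1/2$. Then $\operatorname{Tr}N^+\le2\|N_1\|_F^2\lesssim T$. Since $L\ge2$ here,
$$|h_1|\,\|\langle\psi_0,N^+\psi_0\rangle\|_1\lesssim\sqrt{PT}/d=o(1).$$
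The contribution of $N^-$ must be kept. It represents memorisation through the diagonal of $G_1$.

At the last layer, $z_L$ and $\delta_L$ tend to zero in $\mu$-measure. By (14),
$$f_\theta=e^{-\delta_L}F+o(1)\ \text{ in }\mu\text{-measure},\qquad F=\sqrt{a_L}\,\langle h,\Phi(z_L)\rangle.\tag{16}$$
Iterating (15) gives, up to $o(1)$ in $L^1(\mu)$,
$$F=\sqrt{a_L}\,h^\Omega+\langle h_0,\psi_0\rangle-\mathbf 1_{L\ge2}\sqrt{a_1}\,h_1^\Omega\langle N^-,\psi_0^{\otimes2}\rangle+\sqrt{a_L}\,\langle h,\Phi(z_L)-\Omega-z_L\rangle.\tag{17}$$

### E.3 The memorising part

Apply Lemma 9 to $\psi_0$ and $\psi_0^{\otimes2}$. Their kernels are $(e^t-1)/e$ and its square, so their values of $\beta$ are $c_0$ and $c_1=(1-1/e)^2$. The first three terms of (17) therefore equal $l_\theta+m_\theta$, where $l_\theta$ is affine,
$$\sup|l_\theta|\lesssim\sqrt P,\qquad\mathbb E\,m_\theta(x)^2\lesssim P/d^2=o(1).\tag{18}$$
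Since $|h_1'|^2+(h_1^\Omega)^2\le|h_1|^2$, Cauchy–Schwarz also gives
$$P\|m_\theta\|_P^2\le(1+o(1))\,a_1|h_1|^2\big(c_0\|N_1\|^2+c_1\|N^-\|_F^2\big).$$

For $-1<n\le1/2$ we have $n-\log(1+n)\ge n^2/3$. So (3) gives $D_1\ge\|N^+\|_F^2+\frac53\|N^-\|_F^2$. Furthermore, $\|N_1\|^2\le1+\|N^+\|_F^2$ and $c_1<0.40<0.44<\frac53c_0$. The last bracket is therefore at most $c_0(D_1+1)$.

Using (13), $P=HT^L$, and the inequality of arithmetic and geometric means,
$$\|m_\theta\|_P^2\le c\,\frac{|h|^2}H\prod_{\ell=1}^L\frac{D_\ell}T+o(1)\le c\Big(\frac{\mathcal C(\theta)}{L+1}\Big)^{L+1}+o(1).\tag{19}$$

### E.4 The nonlinear part

Let $\omega$ be a standard Gaussian vector in the range of $N_L$. For $z$ in this range, the map $\Phi(z)\mapsto e^{\mathrm i\langle\omega,z\rangle}$ preserves inner products, so it extends to a real-linear isometry of the closed spans. It sends $\Omega$ to $1$. By differentiation at zero, it sends $z$ to $\mathrm i\langle\omega,z\rangle$. The last term of (17) thus equals
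$$\operatorname{Re}\,\mathbb E_\omega\big[Y_\theta(\omega)\,\chi(\langle\omega,z_L\rangle)\big],\qquad\chi(u)=e^{\mathrm iu}-1-\mathrm iu,$$
for some $Y_\theta$ with $\mathbb E|Y_\theta|^2\le|h|^2$.

Put $\epsilon_d=(\Gamma/d)^{1/8}$. Let $\bar\chi$ be $\chi$ with its argument clipped to $[-\epsilon_d,\epsilon_d]$, and define $n_\theta$ by the same expectation with $\bar\chi$ in place of $\chi$.

By (11), $\mu(|z_L|>\epsilon_d^2)\lesssim\epsilon_d^4$. Elsewhere, the bound $|\chi(u)-\bar\chi(u)|\le u^2\mathbf 1_{|u|>\epsilon_d}$ and the Gaussian tail show that clipping changes the value by at most $O(\sqrt H)\exp(-\Omega(\epsilon_d^{-2}))=o(1)$. Hence
$$F=l_\theta+n_\theta+m_\theta+o(1)\quad\text{in }\mu\text{-measure}.\tag{20}$$

The function $\bar\chi$ is $\epsilon_d$-Lipschitz and vanishes at zero. Also $\langle\omega,z_L\rangle=\langle\zeta,\psi_{L-1}\rangle$, where $\zeta=N_L\omega$ satisfies $\mathbb E|\zeta|^2\le RT$. Cauchy–Schwarz in $\omega$, followed by (R3), (R1) and Proposition 5, gives for every sample
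$$\operatorname{Rad}\{n_\theta:\theta\in\Theta_R\}\lesssim\sqrt H\cdot\epsilon_d\sqrt T\cdot\sqrt{T^{L-1}/P}=\epsilon_d .$$

### E.5 Combining the parts

The affine functions allowed by (18) have a $1/d$-net in supremum norm of size $e^{O(d\log d)}$. Apply (R2) to the family $\{n_\theta\}$ at each point of this net. Since $d\log d=o(P)$, a union bound gives, whp and uniformly in $\theta$,
$$\mathcal R_B(l_\theta+n_\theta)\le\hat{\mathcal R}_B(l_\theta+n_\theta)+o(1).$$

By (16) and (20), replacing $f_\theta$ by $l_\theta+n_\theta+m_\theta$ changes both truncated risks by $o(1)$. The factor $e^{-\delta_L}$ is harmless for the following reason. The labels have bounded second moment in the population and, whp, in the sample. For a bounded label and small $\delta_L$, either $F$ is bounded or both losses equal $B^2$.

By (18), $m_\theta$ is negligible in the population. On the sample, use Minkowski's inequality and the subadditivity of $\min(|\cdot|,B)$. This gives
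$$\sqrt{\mathcal R_B(f_\theta)}\le\sqrt{\hat{\mathcal R}_B(l_\theta+n_\theta)}+o(1)\le\|y-f_\theta\|_P+\|m_\theta\|_P+o(1).$$
Substituting (19) proves Proposition 7. ∎

## F Identifying the limiting predictor

We prove Proposition 8. Write $f=f_{\theta_d}$. The hypothesis gives $\limsup\Pr(|y-f(x)|\ge B)\le\rho^2/B^2$, so $f(x)$ is tight.

Suppose first that $k=\infty$, so $\rho=\varsigma$. Any subsequential limit in law $E$ of $g(s)-f(x)$ is independent of the noise $\xi$. Letting $B\to\infty$ gives $\mathbb E(E+\xi)^2\le\varsigma^2$. Hence $E=0$, as required.

Now let $k<\infty$. Use the coordinates $(s,x_\perp)$ of Appendix A.1, and hold $x_\perp$ fixed. On any bounded set of $s$, we claim that for each $j\ge1$,
$$|\partial_s^j\phi_\ell|\lesssim(T^\ell/d)^{j/2}.$$
For $\ell=0$, this holds because $\phi_0$ is a smooth function of $s/\sqrt d$, with bounded derivatives near zero. If it holds for $\ell-1$, then
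$$|\partial_s^j(M_\ell^{1/2}\psi_{\ell-1})|\lesssim\sqrt T\,(T^{\ell-1}/d)^{j/2}\le(T^\ell/d)^{j/2}.$$
The chain rule and the bounded derivatives of $\Phi$ then give the claim for $\ell$.

It follows that
$$|\partial_s^{k+1}f|^2\lesssim H(\Gamma/d)^{k+1}=d^{\,\alpha-1-k(1-\gamma)+o(1)}\to0 .$$
Let $p_d$ be the Taylor polynomial of $f$ of degree $k$ at $s=0$. Its coefficients depend only on $x_\perp$, so it is independent of $(s,\xi)$. The last display shows that $f(x)-p_d(s)\to0$ in probability. The law of $s$ converges in total variation, so we may take $s$ to be exactly Gaussian.

By compactness, there is $\epsilon>0$ such that $\Pr(|p(s)|>\epsilon)\ge1/2$ for every polynomial $p$ of degree at most $k$ and unit norm. Since $p_d(s)$ is tight, so are the coefficients of $p_d$.

Let $p$ be a subsequential limit in law of $p_d$, independent of $(s,\xi)$. The truncated risk is bounded and continuous in the coefficients, so $\mathbb E\min((y-p(s))^2,B^2)\le\rho^2$ for every $B$. Letting $B\to\infty$ and using orthogonality,
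$$\rho^2+\mathbb E\|p-g_{\le k}\|^2\le\rho^2 .$$
Thus $p=g_{\le k}$ almost surely, and $f(x)-g_{\le k}(U^Tx)\to0$ in probability. ∎
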